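# CALIBRATING ANY TRANSDUCTIVE PREDICTOR UNDER CLASS-BLIND LABEL SHIFT WITH FEWER LABELS THAN CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Transductive conformal predictors adapt their scores to an unlabeled query batch, and they can lose much of their coverage when the class proportions of that batch change. Existing repairs estimate the query prior or calibrate class by class. Both need labels from every class, and the first also needs a well-conditioned confusion matrix. We remove both requirements when the shift is *class-blind*: an unknown list of class counts is assigned to the classes in random order, as in the Dirichlet benchmark. We treat the many-class regime, with light-tailed counts and a fixed model that shortlists labels. There, poly(1/ε) labeled images calibrate any pooled scoring algorithm to within ε in coverage of an oracle that sees every query label, plus a shortlist error that is absent for Dirichlet and sparse shifts. The number of labels does not depend on the number of classes $K$, and the confusion matrix may be singular. The method inserts small same-class groups into the batch and weights them by their size. For Dirichlet shift with known parameters, geometric group sizes give exact coverage with no assumption on the model. If labeled images are instead drawn independently, the label complexity is $K^{1-\Theta(1/\log(1/\varepsilon))}$.

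## 1 INTRODUCTION

A conformal predictor returns a set of labels that contains the true one with a prescribed probability (Vovk et al., 2005). Zero-shot vision–language models are natural users of such sets, since their vocabularies are large and their labeled data are scarce.

Transductive predictors try to shrink the sets by fitting the score to the pooled calibration and query images (Gazin et al., 2024). Conf-OT does this with optimal transport (Silva-Rodríguez et al., 2025). Anonymous (2027) found that its coverage falls to 69.3% at a 90% target when query priors are drawn from a Dirichlet distribution, and proved a local quadratic law for the loss in a class-symmetric model. Their repair estimates the query prior. With $K$ classes, $M$ queries and $N$ labels, their bound on the estimation error is of order

$$\frac{\sqrt K}{\sigma_{\min}}\Big(\frac1{\sqrt M}+\frac K{\sqrt N}\Big),$$

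where $\sigma_{\min}$ is the smallest singular value of the confusion matrix. They measure values of $\sigma_{\min}$ down to $10^{-4}$. In such cases their method does not adapt, and its coverage guarantee applies only without shift.

Our starting point is a second number in the same experiment. Split conformal prediction (SCP), which uses a fixed score, still covers 89.7%. The benchmark does not favor hard or easy classes, so a single query looks like a calibration image. The two differ in how many images of the same class accompany them in the pool. It should therefore suffice to know how many classes occur once, twice and so on, without knowing which classes they are. We call this distribution the *profile* of the batch.

Two obstacles remain. The profile must be learned from unlabeled queries whose classes may be indistinguishable. We can also add labeled images to a class, but cannot remove its queries, because we cannot recognize them. We overcome both obstacles, with the following results.

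- We show that the profile can be learned from a number of labels independent of $K$, even when the query prior is not identifiable (Lemma 2).
- We calibrate any pooled scoring algorithm under an unknown class-blind shift with poly(1/ε) labels. The guarantee is two-sided and concerns coverage on the realized batch (Theorem 1).
- We give an exact, distribution-free rule for Dirichlet shift (Theorem 2).
- We determine the label complexity without same-class groups, up to a constant in the exponent (Theorem 3).

## 2 RELATED WORK

**Conformal prediction under label shift.** Podkopaev & Ramdas (2021) weight calibration by class-prior ratios, which can be estimated from predictions (Saerens et al., 2002; Lipton et al., 2018). Si et al. (2024) and Li et al. (2026) obtain finite-sample coverage from confidence regions for these ratios. Such regions are small only when every class is labeled and the confusion matrix is well conditioned. Label-conditional calibration needs no inversion, but it needs several labels per class (Vovk et al., 2005; Ding et al., 2023). Octadion et al. (2026) predict thresholds for unlabeled classes and support them empirically. The guarantees above allow arbitrary shifts. Ours assume a class-blind shift and leave almost all classes unlabeled.

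**Random shifts and grouped data.** Dirichlet priors and random class subsets are standard tests of transductive methods (Veilleux et al., 2021; Zanella et al., 2025). Jeong & Rothenhäusler (2022) use random perturbation models for parameter inference. Hierarchical conformal prediction treats observed groups as exchangeable (Dunn et al., 2023; Mallick et al., 2026), and Fisch et al. (2021) calibrate on many labeled tasks. We have one unlabeled batch, and neither its groups nor their sizes are observed. Chopra (2026) studies a separate failure, caused by reusing calibration label counts in the score.

**Ideas from other areas.** Counts of counts go back to Good (1953), and Valiant & Valiant (2011) showed that they are easier to learn than the underlying distribution. Our weights solve the recursion of Panjer (1981) in reverse, as in decompounding (Buchmann & Grübel, 2003). Theorem 2 rests on the classical form of size bias for compound Poisson laws (Arratia et al., 2019). Inserting known examples into one run of an algorithm is used in privacy auditing (Steinke et al., 2023). Our lower bound combines secret sharing (Shamir, 1979) with a collision argument of the kind in Raskhodnikova et al. (2009). An exponent of the same form occurs in support estimation (Eden et al., 2021).

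## 3 CLASS-BLIND SHIFT AND POOLED SCORES

We first describe what calibration measures inside a pool, and then state the guarantees. Appendix A contains the proofs.

### 3.1 Prediction sets and class-blind shift

Class $y\in[K]$ has an unknown image law $P_y$. Under $P$, the label $Y$ is uniform and $X\sim P_Y$. We may request independent labeled images from chosen classes.

The batch contains $M_y$ independent queries from $P_y$, with hidden labels, and $M=\sum_yM_y$. It is **class-blind** if $(M_1,\dots,M_K)$ is a uniformly random permutation of a fixed unknown vector. Every exchangeable count vector has this form after conditioning on its sorted values. No symmetry is assumed of the laws $P_y$.

With $\lambda=M/K$, the profile and its size-biased version are

$$G_k=\frac{\#\{y:M_y=k\}}{K},\qquad G^*_k=\frac{kG_k}{\lambda}.$$

Thus $G_k^*$ is the fraction of queries whose class has $k$ queries. We write $G(z)=\sum_kG_kz^k$, and likewise for other sequences.

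The **pool** consists of the queries and any labeled images that we insert. A **pooled scorer** is any measurable algorithm that maps the unordered, unlabeled pool and independent side information to a real-valued score $s(x,y)$. Examples are Conf-OT with a fixed target marginal and prior correction fitted to the pool. A threshold $t$ gives the sets $\{y:s(x,y)\le t\}$. Their coverage on the batch and the oracle threshold are

$$F(t)=\frac1M\sum_{i=1}^M\mathbf 1\{s(X_i,Y_i)\le t\},\qquad q^\star(\alpha)=\min\{t:F(t)\ge1-\alpha\},$$

with $q^\star(\alpha)=+\infty$ for $\alpha<0$. This oracle sees every query label. No other threshold gives smaller sets while covering a fraction $1-\alpha$ of the batch.

Our assumptions involve two known constants, $A\ge3$ and $B\ge2$.

- **(H1) Many classes.** $\sum_kG^*_ke^{k/A}\le3$ and $G_0\ge1/A$.
- **(H2) A shortlist.** A known map $\Gamma(x)\subseteq[K]$ satisfies $|\Gamma(x)|\le B$ and $P(j\in\Gamma(X))\le B/K$ for every label $j$. Its error $\tau=P(Y\notin\Gamma(X))$ is at most $1-1/B$.
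- **(H3) No zeros (optional).** $|G(z)|\ge1/A$ for all complex $|z|\le1$.

Both (H1) and (H3) hold if at most a third of the classes are present, each with at most $A$ queries. For large enough $A$, both hold with probability tending to one under $\mathrm{Dir}(\beta\mathbf 1_K)$ priors with $\beta$ fixed and $M\asymp K$. Condition (H1) also holds with high probability for samples from any randomly permuted prior with entries $O(1/M)$ (Appendix A.7).

For (H2), take any classifier with accuracy $a>0$ and discard the labels that it predicts with probability above $2/(aK)$. There are at most $aK/2$ such labels, so (H2) holds with $B=2/a$. The same pruning turns a top-$r$ list with error $\tau_0\in(0,1/4]$ into a shortlist with $B=r/\tau_0$ and $\tau\le2\tau_0$. Pruning uses only unlabeled source frequencies. Different classes may have identical laws, so every confusion matrix may be singular.

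Throughout, $C$ and $c$ denote positive constants that depend only on $A$ and $B$ and may change between occurrences.

### 3.2 What calibration measures in a pool

For each size $g=1,\dots,2v$, insert $L$ groups of $g$ same-class images. The $2vL$ classes are distinct and chosen uniformly, independently of the batch. The first image of a group is its **anchor**. Let $n_y$ be the number of pool images of class $y$.

Let $Z(x,y)\in\mathbb R\cup\{+\infty\}$ be any function determined by the unordered pool images of each class and by independent randomness. The score $s$ is one example. Evaluate $Z$ at the true labels and, for real $t$, define:

- $F_Z(t)$, the fraction of queries with $Z\le t$;
- $\hat U_g(t)$, the same fraction among the anchors of groups of size $g$;
- $\phi_n(t)$, the same fraction among pool images in classes with $n_y=n$, or zero if there are none.

**Lemma 1 (Insertion).** *Under (H1), for every $g\le 2v$,*

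$$\mathbb E\sup_t\Big|\hat U_g(t)-\sum_kG_k\phi_{k+g}(t)\Big|\le CL^{-1/3},\qquad \mathbb E\sup_t\Big|F_Z(t)-\sum_nG^*_n\phi_n(t)\Big|\le\frac{CLv^2}{M}.$$

Calibration with single images is the case $g=1$. It measures $\sum_kG_k\phi_{k+1}$, whereas the queries receive $\sum_kG^*_{k+1}\phi_{k+1}$. These agree for every $\phi$ exactly when $G$ is Poisson, which is the limiting profile without shift.

For samples from a prior $\mathbf 1/K+\delta$, the means of the two count distributions differ in expectation by $(M-1)\|\delta\|_2^2-1/K$. A response $\phi_n$ that decreases linearly in $n$ therefore gives a loss quadratic in $\delta$, in line with the law of Anonymous (2027).

### 3.3 Learning the profile

**Lemma 2 (Profile estimation).** *Under (H1) and (H2), the estimator $\hat G$ of Sec. 4.1 uses $\lceil\log_2L\rceil+1$ labeled images from each of $L$ classes and satisfies*

$$\mathbb E\big[\|\hat G-G\|_1+\|\hat G^*-G^*\|_1\big]\le C(L^{-c}+M^{-c}).$$

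The proof replaces inversion of the confusion matrix by a triangular system. Its $r$-th diagonal entry is the expected number of labels shared by the shortlists of $r+1$ images of one class. By Jensen's inequality this is at least $(1-\tau)^{r+1}$, however the classes are confused.

### 3.4 Coverage under an unknown class-blind shift

**Theorem 1 (Calibration with a bounded number of labels).** *There is a constant $C=C(A,B)$ with the following property. For each $0<\varepsilon\le1/2$, Algorithm 1 uses at most $\varepsilon^{-C}$ labeled images, with at most $C\log(1/\varepsilon)$ from any class, and runs the scorer once. Take any $K$, any pooled scorer and any class-blind batch of size $M\ge\varepsilon^{-C}$, and assume (H1) and (H2). Then with probability at least $1-\varepsilon$, simultaneously for all $\alpha\in(0,1)$,*

$$q^\star(\alpha)\le\hat q(\alpha)\le q^\star(\alpha-\varepsilon-64A^2\tau).\tag{1}$$

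*If (H3) also holds, the unscreened version of the algorithm satisfies, with the same probability,*

$$q^\star(\alpha)\le\hat q(\alpha)\le q^\star(\alpha-\varepsilon).\tag{2}$$

The left inequality says that a fraction at least $1-\alpha$ of the actual queries is covered. The right inequality says that every returned set lies inside the oracle's set at a slightly higher coverage. For (2), any classifier of constant accuracy is a sufficient shortlist.

Running the method at level $\alpha-\varepsilon$ gives expected coverage at least $1-\alpha$. One pool also calibrates $J$ scorers with failure probability at most $J\varepsilon$. A user can therefore compare several adaptations with the unadapted score and keep the smallest sets.

### 3.5 Exact coverage under Dirichlet shift

Let $\pi$ be any source prior. Draw independent gamma variables $W_y$ with shape $\theta\pi_y$ and scale $\mu$, and then $M_y\sim\mathrm{Poisson}(W_y)$. Equivalently, draw a query prior from $\mathrm{Dir}(\theta\pi)$ and an independent negative binomial batch size with shape $\theta$ and mean $\theta\mu$.

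**Theorem 2 (Geometric groups).** *Insert $L$ independent groups. Each has a label drawn from $\pi$ and size $g\ge1$ with probability $(1-\rho)\rho^{g-1}$, where $\rho=\mu/(1+\mu)$. Let $\hat q$ be the $\lceil(L+1)(1-\alpha)\rceil$-th smallest anchor score, or $+\infty$ if that rank exceeds $L$. For all laws $P_y$ and every pooled scorer,*

$$\frac{\mathbb E[\text{number of covered queries}]}{\mathbb E M}\ge1-\alpha.$$

*If scores have no ties, this ratio is at most $1-\alpha+1/(L+1)$. Moreover, the laws of the pool and of the original batch are within total variation distance $\frac L2\sqrt{1/\theta+1/\mathbb EM}$.*

So exact validity is restored by giving each calibration image a geometric number of companions, with mean $\mathbb EM/\theta$. In the usual benchmark $\theta=\beta K$. When $L$ is fixed and $K$ and $\mathbb EM$ grow, no scorer can detect the insertion.

## 4 METHOD

Lemma 1 suggests weights $\omega$ on group sizes with $\omega*G=G^*$. In general these weights are signed and grow exponentially, so they cannot simply be truncated. We control the truncation by screening out classes that may have many pool images.

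The integers $v=O(\log(1/\varepsilon))$ and $L=\mathrm{poly}(1/\varepsilon)$ are chosen in Appendix A.4. Set

$$u_0=\frac1{5AB},\qquad r_0=\lceil\log_2L\rceil,\qquad\sigma=\frac1{32A^2},\qquad d=\Big\lceil\frac{8v\log(8A^2)}\sigma\Big\rceil.$$

**Algorithm 1** Calibration by inserted groups

1. Draw $(2v+1)L$ distinct classes uniformly, independently of the batch.
2. Use $L$ of them to estimate the profile by Eq. (4).
3. From the others, insert $L$ groups of each size $1,\dots,2v$, and run the scorer on the pool.
4. Screen the inserted classes.
5. Compute the weights and the threshold by Eqs. (5) and (6).
6. Return $\{y:s(x,y)\le\hat q(\alpha)\}$ for each query $x$.

### 4.1 Estimating the profile

Let $V_j$ count the queries whose shortlist contains $j$. From the $\ell$-th estimation class take images $X_{\ell0},\dots,X_{\ell r_0}$, which are not inserted. Define

$$T(u)=\frac1M\sum_jV_j(1-u)^{V_j-1},\qquad\hat\kappa_r(u)=\frac1L\sum_{\ell=1}^L\sum_j(1-u)^{V_j}\prod_{i=0}^r\mathbf 1\{j\in\Gamma(X_{\ell i})\}.$$

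Let $\mathcal G$ be the compact set of distributions on $\{0,1,\dots\}$ that have mean $\lambda$ and satisfy (H1). For $H\in\mathcal G$, put

$$\nu_H(z)=\frac{H'(z)}{\lambda H(z)},\qquad\nu_H(1-w)=\sum_{r\ge0}c^H_rw^r.\tag{3}$$

The estimate is

$$\hat G\in\arg\min_{H\in\mathcal G}\int_0^{u_0/2}\Big|T(u)-\sum_{r\le r_0}c_r^Hu^r\hat\kappa_r(u)\Big|\,du.\tag{4}$$

### 4.2 Screening

For each inserted class $y$, draw $d$ further images and keep them outside the pool. The class is **retained** if it passes two tests.

- *Vote test.* At most $v$ pool images have $y$ on their shortlist.
- *Recall test.* At most $\sigma d/2$ of the further images omit $y$ from their shortlist.

Set $Z(x,y)=s(x,y)$ if $y$ is retained and $Z(x,y)=+\infty$ otherwise. Screening affects only the choice of threshold.

The **unscreened version** sets $Z=s$ and restricts $\mathcal G$ to distributions satisfying (H3).

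### 4.3 Weights and threshold

Since $\hat G_0>0$, the equations

$$\sum_{g=1}^n\omega_g\hat G_{n-g}=\hat G^*_n,\qquad n=1,\dots,2v,\tag{5}$$

determine $\omega_1,\dots,\omega_{2v}$. With $\min\emptyset=+\infty$, set

$$\hat F(t)=\sum_{g=1}^{2v}\omega_g\hat U_g(t),\qquad\hat q(\alpha)=\min\{t\in\mathbb R:\hat F(t)\ge1-\alpha+\varepsilon/3\}.\tag{6}$$

## 5 THE COST OF INDEPENDENT LABELS

Algorithm 1 asks for several images of each labeled class. Suppose instead that the labeled data are $N$ independent pairs from $P$, any of which may be inserted.

**Theorem 3 (Label complexity without groups).** *Fix $\alpha\in(0,1)$ and a sufficiently small $\varepsilon>0$.*

*(a) For large $K$, the guarantees of Theorem 1 can be attained with $N=K^{1-c/\log(1/\varepsilon)}$.*

*(b) For large even $K$, no procedure attains them with $N\le K^{1-1/\log(1/\varepsilon)}$. This holds even under (H3), with $\tau=0$, and with the profile and scorer known.*

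*(c) Let $m\ge2$, let $A=\max(m,3)$, and let $B\ge2$ be a power of two dividing $K$. Consider any set predictor that uses $N=o(K^{1-1/m})$ pairs and has expected coverage at least $1-\alpha$ under (H1)–(H3). As $K\to\infty$, its expected set size is at least $(1-\alpha)B-o(1)$ on some instance. On that same instance, Algorithm 1 with a fixed pooled scorer returns at most one label per query with probability at least $1-\varepsilon-o(1)$.*

A vanishing fraction of labeled classes thus suffices under either design, but only grouped labels remove the dependence on $K$. Part (c) shows that the obstruction applies to all set predictors, whether or not they threshold a given score.

## 6 LIMITATIONS

Class-blindness cannot simply be dropped. Pair the classes, give both members of a pair the same law, and let the image reveal the pair. Give the first member score 0 and every other label score 1. Now take one query from each of $K/4$ pairs, either all from first members or all from second members. Conditions (H1)–(H3) hold and the two batches have the same law, but their oracle thresholds are 0 and 1. No amount of source data distinguishes them.

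Condition (H1) implies $M=O(K)$ and excludes batches in which every class is present. The coverage in Theorem 1 relies on (H2). Theorem 2 needs no such condition, but it uses known shift parameters and a random batch size. We have not optimized the exponent in Theorem 1 or the computation of Eq. (4), and we report no experiments. The oracle uses the same pooled scores as our method, so the quality of those scores is a separate matter. All results assume that the laws $P_y$ are shared by labeled images and queries.

## 7 CONCLUSION

Under class-blind label shift, pooled calibration fails because queries and calibration images have different numbers of same-class companions. The distribution of these numbers can be learned even when the query prior cannot, and inserted groups can reproduce its effect on any scorer. A transductive predictor can then be calibrated almost as if the query labels were known, using a number of labels that does not grow with the vocabulary.

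## A PROOFS

### A.1 Tools and consequences of the assumptions

We use four standard results.

- **Negative association** (Joag-Dev & Proschan, 1983). If $(M_y)$ is multinomial or a random permutation of a fixed vector, then $\mathbb E\prod_yf_y(M_y)\le\prod_y\mathbb Ef_y(M_y)$ for nonnegative functions $f_y$ that are all nondecreasing or all nonincreasing.
- **Efron–Stein inequality** (Boucheron et al., 2013). The variance of a function of independent variables is at most half the sum of its expected squared changes when each variable in turn is resampled.
- **Two-constants theorem** (Ransford, 1995). Let $f$ be holomorphic with $|f|\le1$ on an open disc. If a nondegenerate closed segment $I$ and a compact set $E$ lie in the disc, then $\sup_E|f|\le(\sup_I|f|)^\gamma$. The exponent $\gamma>0$ depends only on the three sets.
- **Mecke equation** (Last & Penrose, 2017, Theorem 4.1). A Poisson process $\Pi$ with intensity $\Lambda$ satisfies $\mathbb E\sum_{\xi\in\Pi}f(\xi,\Pi)=\int\mathbb Ef(\xi,\Pi+\delta_\xi)\,\Lambda(d\xi)$ for $f\ge0$.

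Size bias increases a distribution stochastically. Together with Jensen's inequality, (H1) therefore gives

$$\sum_kG_ke^{k/A}\le3,\qquad\lambda\le\sum_kkG_k^*\le2A,\qquad\sum_yM_y^2\le2AM.\tag{7}$$

The first two bounds hold for every $H\in\mathcal G$. In particular $H(1+1/A)\le3$, so convexity gives

$$H(1+w)\le1+2Aw\qquad(0\le w\le1/A).\tag{8}$$

Put $p_{jy}=P_y(j\in\Gamma(X))$. By (H2), $\sum_yp_{jy}\le B$. Hence

$$\prod_yG(1+p_{jy}u_0)\le e^{2ABu_0}\le3/2\qquad\text{for every }j.\tag{9}$$

### A.2 Lemma 1 (Insertion)

Let group $\ell$ have class $y_\ell$ and size $g_\ell$, and put $k_\ell=M_{y_\ell}$. Let $\mathcal F$ be generated by the unordered pool images of every class, the independent randomness, and the list $(k_\ell)$. The identities $y_\ell$ are not included. Both $Z$ and $\phi_n$ are $\mathcal F$-measurable.

**Step 1. Conditional law of the anchors.** The pair consisting of the count vector and the tuple $(y_\ell)$ is uniform on its range. Fix the pool counts $(n_y)$ and the list $(k_\ell)$. Take any tuple of distinct classes with $n_{y_\ell}=k_\ell+g_\ell$, and subtract $g_\ell$ from the pool count of $y_\ell$. The resulting vector has the same sorted values for every such tuple. All these tuples are therefore equally likely.

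Given the counts and the tuple, the pool images of class $y$ are $n_y$ independent draws from $P_y$. Their unordered collection carries no further information about the tuple. So, given $\mathcal F$, the tuple is uniform subject to $n_{y_\ell}=k_\ell+g_\ell$. Given the tuple as well, each anchor is an independent uniform member of its class.

**Step 2. Anchor averages.** Given $\mathcal F$, the indicator that anchor $\ell$ has $Z\le t$ has mean $\phi_{k_\ell+g_\ell}(t)$. Two such indicators are independent if their pool counts differ. Otherwise their covariance is nonpositive, because their classes are sampled without replacement.

Thus $\hat U_g(t)$ has conditional variance at most $1/(4L)$. Its conditional mean is $\sum_kG^{(g)}_k\phi_{k+g}(t)$, where $G^{(g)}$ is the empirical law of the $k_\ell$ with $g_\ell=g$.

Both $\hat U_g$ and its conditional mean are nondecreasing. Take the points where the mean first reaches each positive multiple of $1/J$, their left limits, and the limit at $+\infty$. The uniform deviation exceeds the largest of these at most $2J+1$ deviations by at most $1/J$. Its expectation is therefore at most $1/J+\sqrt{(2J+1)/(4L)}$, which is $O(L^{-1/3})$ for $J=\lceil L^{1/3}\rceil$.

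The $k_\ell$ are sampled without replacement from $G$. By (7),

$$\mathbb E\|G^{(g)}-G\|_1\le\sum_k\sqrt{G_k/L}\le CL^{-1/2}.$$

This proves the first bound.

**Step 3. Query averages.** Let $D=\sum_\ell(k_\ell+g_\ell)$, and let $Q_n$ count the pool images in classes with $n_y=n$. Then $\sum_n|Q_n-MG_n^*|\le2D$. Exactly $\sum_nQ_n\phi_n(t)$ pool images have $Z\le t$, and at most $D$ of them are not queries. Hence

$$\sup_t\Big|F_Z(t)-\sum_nG^*_n\phi_n(t)\Big|\le\frac{3D}{M}.$$

Finally, $\mathbb ED\le2vL(2A+2v)$. ∎

### A.3 Lemma 2 (Profile estimation)

Let $H\in\mathcal G$ and let $w$ be complex with $|w|\le1/(4A)$. By (8), $|H(1-w)-1|\le H(1+|w|)-1\le1/2$. Also $|H'(1-w)|/\lambda\le3$ by (H1). Thus $|\nu_H(1-w)|\le6$, and Cauchy's estimate gives

$$|c_r^H|\,u_0^r\le6(4Au_0)^r\le6\cdot2^{-r}.\tag{10}$$

**Step 1. An identity for independent counts.** Consider an auxiliary batch with independent counts $\tilde M_y\sim G$ and votes $\tilde V_j$. Define $\tilde T$ as $T$ with these votes, keeping the denominator $M$. Put

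$$\psi_j(u)=\mathbb E(1-u)^{\tilde V_j}=\prod_yG(1-p_{jy}u),\qquad\kappa_r(u)=\frac1K\sum_{j,y}p_{jy}^{r+1}\psi_j(u).$$

Logarithmic differentiation of $\psi_j$ gives, for $0\le u\le u_0$,

$$\mathbb E\tilde T(u)=-\frac1M\sum_j\psi_j'(u)=\frac1K\sum_{j,y}p_{jy}\,\psi_j(u)\,\nu_G(1-p_{jy}u)=\sum_rc_r^Gu^r\kappa_r(u).\tag{11}$$

**Step 2. Sampling error.** Sort the auxiliary counts, breaking ties at random, and assign the sorted true counts to the classes in the same order. This produces a uniform permutation $(M_y)$. Let both batches take their images from one independent sequence per class. The number of images in which they differ is

$$\sum_y|M_y-\tilde M_y|=\sum_{k\ge1}\big|\#\{y:M_y\ge k\}-\#\{y:\tilde M_y\ge k\}\big|.$$

The second cardinality is binomial. Its mean is the first cardinality, which is at most $3Me^{-k/A}$ by (H1). The sum therefore has expectation at most $\sum_{k\ge1}\sqrt{3Me^{-k/A}}\le C\sqrt M$.

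Given the true batch, $\hat\kappa_r(u)$ has mean

$$\bar\kappa_r(u)=\frac1K\sum_{j,y}p_{jy}^{r+1}(1-u)^{V_j}.$$

Its conditional variance is at most $B^2/L$, since it averages $L$ nonpositively correlated terms in $[0,B]$.

The functions $V\mapsto V(1-u)^{V-1}$ and $V\mapsto(1-u)^V$ are 1-Lipschitz on the nonnegative integers. Adding or removing one query changes at most $B$ votes. It thus changes $T$ by at most $B/M$, and $\bar\kappa_r$ by at most $B^2/K\le C/M$.

By the coupling, each of these two statistics is within $CM^{-1/2}$ in mean of its auxiliary version. Resampling one class changes an auxiliary version by at most $C(\tilde M_y+\tilde M_y')/M$. By Efron–Stein and (7), its variance is at most $C/M$. Uniformly in $r\le r_0$ and $u\in[0,u_0]$, we obtain

$$\mathbb E|T(u)-\mathbb E\tilde T(u)|+\mathbb E|\hat\kappa_r(u)-\kappa_r(u)|\le C(M^{-1/2}+L^{-1/2}).\tag{12}$$

For $H\in\mathcal G$, write

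$$\Delta_r=c_r^G-c_r^H,\qquad\Phi_H(u)=\sum_r\Delta_ru^r\kappa_r(u),\qquad\eta_H=\int_0^{u_0/2}|\Phi_H(u)|\,du.$$

By (10) and (11), the objective in (4) differs from $\eta_H$ by at most

$$\Xi=\int_0^{u_0/2}\Big(|T-\mathbb E\tilde T|+6\sum_{r\le r_0}2^{-r}|\hat\kappa_r-\kappa_r|\Big)du+6B\,2^{-r_0},$$

simultaneously for all $H$. Since $G\in\mathcal G$ and $\eta_G=0$, we have $\eta_{\hat G}\le2\Xi$. By (12),

$$\mathbb E\eta_{\hat G}\le C(M^{-1/2}+L^{-1/2}).\tag{13}$$

**Step 3. Triangular inversion.** Fix $H\in\mathcal G$. By (9) and (10), $\Phi_H$ is holomorphic and bounded by $36B$ on $|u|<u_0$. It is therefore $C$-Lipschitz on $[0,u_0/2]$, so its supremum there is at most $C\sqrt{\eta_H}$. The two-constants theorem then gives $|\Phi_H|\le C\eta_H^c$ on $|u|\le u_0/2$.

For a power series $f=\sum_if_iu^i$, let $\|f\|=\sum_i|f_i|(u_0/4)^i$. Cauchy's estimate gives $\|\Phi_H\|\le C\eta_H^c$.

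The coefficients of $\psi_j$ alternate in sign, so (9) yields

$$\|\psi_j-1\|=\psi_j(-u_0/4)-1\le1/2.$$

Each $\kappa_r$ is a nonnegative combination of the $\psi_j$. Hence $\|\kappa_r-\kappa_r(0)\|\le\kappa_r(0)/2$. By Jensen's inequality and (H2),

$$\kappa_r(0)\ge\frac1K\sum_yp_{yy}^{r+1}\ge(1-\tau)^{r+1}\ge B^{-r-1}.$$

Comparing $\Phi_H$ with $\sum_r\Delta_r\kappa_r(0)u^r$ by the triangle inequality gives

$$\|\Phi_H\|\ge\frac12\sum_r|\Delta_r|\,\kappa_r(0)\Big(\frac{u_0}4\Big)^r\ge\frac1{2B}\sum_r|\Delta_r|\Big(\frac{u_0}{4B}\Big)^r.$$

Consequently $|\nu_G(z)-\nu_H(z)|\le C\eta_H^c$ on the disc $|z-1|\le u_0/(4B)$.

**Step 4. Recovering the profile.** On this disc,

$$H(z)=\exp\Big(\lambda\int_1^z\nu_H\Big),\qquad H^*(z)=z\,\nu_H(z)H(z),$$

and the same identities hold for $G$. Since $\lambda\le2A$ and $|\nu_G|,|\nu_H|\le6$, we get $|G^*(z)-H^*(z)|\le C\eta_H^c$ there.

The difference $G^*(z)-H^*(z)$ is bounded by 6 on $|z|<e^{1/A}$. A second use of the two-constants theorem bounds it by $C\eta_H^c$ on $|z|\le e^{1/(2A)}$. Summing Cauchy's estimates over its coefficients gives $\|G^*-H^*\|_1\le C\eta_H^c$.

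Finally, $G_k-H_k=\lambda(G^*_k-H_k^*)/k$ for $k\ge1$, so $\|G-H\|_1\le4A\|G^*-H^*\|_1$. Take $H=\hat G$, and apply (13) and Jensen's inequality with $c\le1$. ∎

### A.4 Theorem 1 (Calibration with a bounded number of labels)

For the analysis, give every class its own independent $d$ images for the recall test. Retention is then defined for all classes, and Lemma 1 applies to $Z$.

**Step 1. Size of the weights.** By (5) and $\hat G_0\ge1/A$, we have $|\omega_n|\le A(1+\max_{g<n}|\omega_g|)$. Induction gives the deterministic bounds

$$|\omega_g|\le(2A)^g,\qquad\sum_{g\le2v}(2A)^g\le2(2A)^{2v}.\tag{14}$$

Set $\omega_g=0$ for $g>2v$.

**Step 2. Large classes are rarely retained.** Condition on the pool counts and take a class with $n_y>2v$. Let $e_y=1-p_{yy}$.

If $e_y\le\sigma$, the vote test requires at least $v$ of the first $2v$ images of the class to omit $y$. This has probability at most $\binom{2v}v\sigma^v\le(8A^2)^{-v}$.

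If $e_y>\sigma$, the Chernoff bound shows that the recall test is passed with probability at most $e^{-\sigma d/8}\le(8A^2)^{-v}$.

Only retained classes contribute to $\phi_n(t)$. Therefore

$$\mathbb E\sup_t\phi_n(t)\le(8A^2)^{-v}\qquad(n>2v).\tag{15}$$

**Step 3. Estimating coverage on the retained classes.** By Lemma 1 and (14), the difference $\hat F-F_Z$ equals

$$\sum_n\big((\omega*G)_n-G_n^*\big)\phi_n\tag{16}$$

plus an error whose expected supremum is at most $C(2A)^{2v}L^{-1/3}+CLv^2/M$.

For $n\le2v$, Eq. (5) says that $(\omega*\hat G)_n=\hat G_n^*$. These terms of (16) therefore contribute at most

$$2(2A)^{2v}\|\hat G-G\|_1+\|\hat G^*-G^*\|_1.$$

For $n>2v$, the coefficient of $\phi_n$ is bounded in absolute value by $\sum_{g\le2v}(2A)^gG_{n-g}+G_n^*$. These bounds are deterministic and sum to at most $3(2A)^{2v}$. By (15), these terms have expected supremum at most $3(2A)^{2v}(8A^2)^{-v}=3\cdot2^{-v}$.

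None of these bounds needs independence between $\hat G$ and the pool. Lemma 2 now gives

$$\mathbb E\sup_t|\hat F(t)-F_Z(t)|\le C(2A)^{2v}(L^{-c}+M^{-c})+3\cdot2^{-v}+\frac{CLv^2}M.\tag{17}$$

**Step 4. Most queries lie in retained classes.** Let $\chi$ be the fraction of queries whose class is not retained. Then $F_Z\le F\le F_Z+\chi$. If $y$ is not retained, at least one of the following three events occurs.

*The recall test fails.* Let $I_y$ be its indicator. The $I_y$ are independent of one another and of the counts, and Markov's inequality gives $\mathbb EI_y\le2e_y/\sigma=64A^2e_y$. The average of the $e_y$ is $\tau$. Hence $\sum_yM_yI_y/M$ has mean at most $64A^2\tau$. Its summands have nonpositive covariances, so its variance is at most $2A/M$ by (7).

*More than $v$ queries list $y$.* Negative association, (H1) and (9) give

$$\mathbb E\big[M_y(1+u_0)^{V_y}\big]=\mathbb E\Big[M_y\prod_{y'}(1+p_{yy'}u_0)^{M_{y'}}\Big]\le\lambda G^*(1+u_0)\cdot\frac32\le5\lambda.$$

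The expected fraction of queries in such classes is therefore at most $5(1+u_0)^{-v}$.

*An inserted image lists $y$.* At most $BLv(2v+1)$ labels are listed in this way, and they are independent of the query counts. The expected fraction of queries affected is at most $BLv(2v+1)/K\le CLv^2/M$.

Together these give

$$\mathbb E(\chi-64A^2\tau)_+\le\sqrt{\frac{2A}M}+5(1+u_0)^{-v}+\frac{CLv^2}M.\tag{18}$$

**Step 5. Parameters and threshold.** Choose $v=\lceil C_1\log(1/\varepsilon)\rceil$, then $L=\lceil\varepsilon^{-C_2}\rceil$, and then require $M\ge\varepsilon^{-C_3}$. Taking $C_1,C_2,C_3$ large in this order makes both (17) and (18) at most $\varepsilon^2/6$. It also ensures $K\ge M/(2A)\ge(2v+1)L$, so the classes can be drawn.

Each labeled class supplies at most $\max(r_0+1,2v+d)\le C\log(1/\varepsilon)$ images. The total is at most $\varepsilon^{-C}$.

By Markov's inequality, with probability at least $1-\varepsilon$, every real $t$ satisfies

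$$F(t)-64A^2\tau-\frac{2\varepsilon}3\le\hat F(t)\le F(t)+\frac\varepsilon3.$$

If $\hat q(\alpha)$ is finite, the right inequality gives $F(\hat q(\alpha))\ge1-\alpha$. Thus $\hat q(\alpha)\ge q^\star(\alpha)$. If $t=q^\star(\alpha-\varepsilon-64A^2\tau)$ is finite, the left inequality gives $\hat F(t)\ge1-\alpha+\varepsilon/3$. Thus $\hat q(\alpha)\le t$. The infinite cases are immediate, which proves (1).

**Step 6. The unscreened version.** Here $F_Z=F$ and $\hat G$ satisfies (H3). By (7), $|\hat G'(z)|\le3A$ on $|z|\le e^{1/(2A)}$. Hence $|\hat G(z)|\ge1/(2A)$ on $|z|\le1+1/(6A^2)$.

The weights in (5) are the first Taylor coefficients of $\hat G^*(z)/\hat G(z)$, a function bounded by $6A$ on that disc. Its $g$-th coefficient is therefore at most $6A(1+1/(6A^2))^{-g}$ in absolute value. It follows that $\|\omega\|_1\le C$ and $\|\omega*\hat G-\hat G^*\|_1\le Ce^{-cv}$.

Lemmas 1 and 2 and the decomposition (16) now give

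$$\mathbb E\sup_t|\hat F(t)-F(t)|\le C\big(L^{-c}+M^{-c}+e^{-cv}+Lv^2/M\big).$$

Step 5 applies with $\chi=0$ and without the term in $\tau$. This proves (2). ∎

### A.5 Theorem 2 (Geometric groups)

The counts $M_y$ are independent, with generating functions

$$(1+\mu-\mu z)^{-\theta\pi_y}=\exp\Big(\theta\pi_y\sum_{g\ge1}\frac{\rho^g}g(z^g-1)\Big).$$

The batch can therefore be generated as the union of a Poisson process $\Pi$ of groups. Groups of size $g$ arrive at rate $\theta\rho^g/g$. Each has a label drawn from $\pi$ and independent images from that class.

Multiply this intensity by $g/\mathbb EM$. The size $g$ then has mass $\rho^g/\mu=(1-\rho)\rho^{g-1}$, so the result is exactly the law of an inserted group.

Apply the Mecke equation to the number of covered members of each query group. The members of a group are exchangeable. The ratio in the theorem is thus the probability that the anchor of an extra group $\xi_0$ is covered when the pool is formed from $\Pi,\xi_0,\xi_1,\dots,\xi_L$. Here $\xi_1,\dots,\xi_L$ are the inserted groups, and all $L+1$ groups are i.i.d. and independent of $\Pi$.

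The scorer is symmetric in these groups, so their anchor scores are exchangeable. A given one is at most the $\lceil(L+1)(1-\alpha)\rceil$-th smallest of the others with probability at least $\lceil(L+1)(1-\alpha)\rceil/(L+1)$. Equality holds in the absence of ties. This proves both coverage bounds.

The Mecke equation also shows that $\Pi+\delta_{\xi_1}$ has density $M/\mathbb EM$ with respect to the law of $\Pi$. Since $\operatorname{Var}M=\theta\mu(1+\mu)$, their total variation distance is

$$\frac12\,\mathbb E\Big|\frac M{\mathbb EM}-1\Big|\le\frac12\sqrt{\frac1\theta+\frac1{\mathbb EM}}.$$

Adding an independent group to both processes cannot increase this distance. The triangle inequality over $L$ insertions completes the proof. ∎

### A.6 Theorem 3 (Label complexity without groups)

**Part (a).** Run Algorithm 1 at accuracy $\varepsilon/2$. It needs a number of classes independent of $K$, each with at most $D=O(\log(1/\varepsilon))$ images.

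Draw $N=\lfloor K^{1-1/(D+1)}\rfloor$ independent pairs. The number of classes seen at least $D$ times has mean $(1+o(1))K^{1/(D+1)}/D!$. By negative association its variance is at most its mean, so it tends to infinity in probability.

By symmetry, a random selection of these classes is a uniform sample without replacement from $[K]$. Their images are independent draws from the class laws. This is the input that Algorithm 1 requires, and for large $K$ it is unavailable with probability at most $\varepsilon/2$.

**A common construction for (b) and (c).** Fix $m\ge2$, suppose $N=o(K^{1-1/m})$, and take $M\asymp K^{1/(2m)}$. Let $\mathbb F$ be a finite field of characteristic two whose size grows with $K$. Let $\Sigma$ be an additive subgroup with $B$ elements.

A class is a pair $(f,a)$, consisting of a family $f\in[K/B]$ and an element $a\in\Sigma$. Each family has a polynomial $h_f$ of degree less than $m$. An image of class $(f,a)$ is

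$$X=\big(f,\;w,\;aw^{m-1}+h_f(w),\;U\big),$$

where $w\in\mathbb F$ and $U\in[0,1]$ are independent and uniform. The shortlist is the family, so (H2) holds with $\tau=0$. Since $G_0\to1$, condition (H3) holds for large $K$.

Choose the $h_f$ independently in one of two ways. In both, the coefficients of $1,w,\dots,w^{m-2}$ are independent and uniform in $\mathbb F$. The coefficient of $w^{m-1}$ is zero in **world 0**. It is independent and uniform in $\Sigma$ in **world 1**.

Consider the event that the present classes lie in distinct families, none of these families has a labeled image, and no family has $m$ or more labeled images. It depends only on family indices, and it fails with probability

$$O\big(M^2/K+MN/K+N^m/K^{m-1}\big)=o(1).$$

On this event the observed data have the same law in both worlds, for two reasons. First, the values of $h_f$ at up to $m-1$ distinct points are independent and uniform in either world. Second, for a present class $a$ is uniform, so in either world $aw^{m-1}+h_f(w)$ has its top coefficient uniform in $\Sigma$ and its other coefficients independent and uniform in $\mathbb F$. The two laws of the data are thus at total variation distance $o(1)$.

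Use the following scorer. If a family has exactly $m$ pool images and their values of $w$ are distinct, interpolate them and read off the coefficient $\hat a$ of $w^{m-1}$. For these images, the label $(f,\hat a)$, if it exists, receives score 0, and all other labels receive score 1. For any other image, every label receives the score $U$.

**Part (b).** Take $B=2$, which meets (H2) for every larger $B$, and set $m=\lfloor A\log(1/(4\varepsilon))\rfloor$. For small $\varepsilon$ we have $m>\log(1/\varepsilon)$, so $K^{1-1/\log(1/\varepsilon)}=o(K^{1-1/m})$.

Let $\lfloor4\varepsilon M/m\rfloor$ classes have $m$ queries each, and let every other query be alone in its class. Condition (H1) holds because $e^{1/A}+4\varepsilon e^{m/A}<3$.

On the event above, interpolation gives the right label in world 0. In world 1 it does so with probability $1/2$, independently across classes. Inserted images lie in other families and do not affect these scores. Uniformly in $t\in[0,1)$, the coverage $F(t)$ therefore converges in probability to

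$$(1-4\varepsilon)t+4\varepsilon\ \text{ in world 0},\qquad(1-4\varepsilon)t+2\varepsilon\ \text{ in world 1}.$$

Take $\varepsilon<\min(\alpha,1-\alpha)/4$. A guarantee that holds for every choice of the $h_f$ also holds on average over them. With probability at least $1-\varepsilon-o(1)$, it would force

$$\hat q\le\frac{1-\alpha-3\varepsilon}{1-4\varepsilon}+o(1)\ \text{ in world 0},\qquad\hat q\ge\frac{1-\alpha-2\varepsilon}{1-4\varepsilon}-o(1)\ \text{ in world 1}.$$

These events are disjoint for large $K$. This contradicts the vanishing total variation distance.

**Part (c).** Give every present class exactly $m$ queries. Then (H1) holds because $A\ge m$.

In world 1, on the event above, the label of a query is uniform in its family given all the data. This is because $a$ is seen only after adding an independent uniform element of $\Sigma$. Write $\mathcal C_i$ for the set returned for query $i$. Expected coverage $1-\alpha$ then requires

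$$\mathbb E\,\frac1M\sum_i|\mathcal C_i\cap\Gamma(X_i)|\ge(1-\alpha)B-o(1).$$

The average on the left is a function of the data bounded by $B$, so the same inequality holds in world 0. It therefore holds for some fixed choice of the $h_f$ from world 0.

For every such choice, $F(0)\to1$ in probability. Since $\varepsilon<\alpha$, we have $q^\star(\alpha)=q^\star(\alpha-\varepsilon)=0$ with probability tending to one. Theorem 1 gives $\hat q=0$ with probability at least $1-\varepsilon-o(1)$. At this threshold every set almost surely contains at most one label. ∎

### A.7 The examples of Section 3.1

**Sparse batches.** If at most a third of the classes are present, then $|G(z)|\ge2G_0-1\ge1/3$ on the unit disc. Counts bounded by $A$ give $\sum_kG^*_ke^{k/A}\le e$.

**Dirichlet priors.** The counts are independent negative binomial variables with shape $\beta$ and mean $\lambda$, conditioned to sum to $M$. By Stirling's formula, the conditioning event has probability of order $K^{-1/2}$.

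On the unit disc, the negative binomial generating function has modulus at least $(1+2\lambda/\beta)^{-\beta}$. For large $A$, this law therefore satisfies (H1) and (H3) with a fixed margin, and $M_ye^{M_y/A}$ has bounded variance.

Before conditioning, the error of $M^{-1}\sum_yM_ye^{M_y/A}$ and the $\ell_1$ error of the empirical profile both have second moment $O(1/K)$. By Chebyshev's inequality, the conditions fail after conditioning with probability $O(K^{-1/2})$.

**Permuted priors.** Suppose the entries of the prior are at most $\Lambda/M$, so that $K\ge M/\Lambda$. Then

$$\mathbb E\sum_kG_k^*e^{k/A}\le\exp\big(1/A+\Lambda(e^{1/A}-1)\big),\qquad\mathbb EG_0\ge(1-\Lambda/M)^M.$$

Both quantities have variance $O(1/M)$ by negative association. For large $A$, condition (H1) therefore holds with probability $1-O(1/M)$. ∎
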